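# A Sharp Threshold for the Algorithmic Convergence of Bagged Decision Stumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard theory of voting ensembles assumes that the expected vote is smoothly distributed near the decision threshold, and it predicts that the error of $t$ classifiers fluctuates on the scale $t^{-1/2}$. We determine what happens for an actual tree method: Gini stumps, bagged with the ordinary bootstrap on $n$ observations. We assume binary labels, one continuous feature, a smooth regression function with values in $(0,1)$, and a unique, nondegenerate optimal split whose leaves have different majority classes. The answer is governed by a universal constant $\alpha\in(1/2,21/32)$, defined through a filtering problem for the Bessel process. The finite ensemble becomes identical to the infinite one at the sharp threshold $t=n^{4\alpha/3+o(1)}$, whose exponent lies strictly between $2/3$ and $7/8$. Below the threshold, the algorithmic standard deviation of each class-wise error rate is $n^{-1/3+o(1)}t^{-1/(2\alpha)}$, where $1/(2\alpha)>3/4$. The same holds for the total error rate, unless the optimal split lies on the Bayes boundary.

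## 1. Introduction

Anyone who runs bagging or random forests (Breiman, 1996, 2001) has to choose the number of trees $t$. With the training set $\mathcal D$ held fixed, the prediction error $\mathrm{Err}_t$ of the majority vote is random, and it approaches the error $\mathrm{err}_\infty$ of an infinite ensemble. The computational question is how quickly this happens, and when further trees stop making a difference.

Lopes (2019) studied this question through the algorithmic variance $\sigma_t^2=\operatorname{var}(\mathrm{Err}_t\mid\mathcal D)$. He proved a central limit theorem at rate $t^{-1/2}$ and showed that the limit can be bootstrapped. His theorem has two hypotheses: a "first-order model" for the classifiers, and a smooth density for the expected vote at a random test point. The second is motivated by the view that bagging smooths decision trees. As his Appendix F points out, Bühlmann and Yu (2002, p. 941) left the exact analysis of this smoothing open even for a tree with one split.

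Bagged stumps are a natural test of the smoothness hypothesis, since they satisfy the first-order model apart from a negligible event. In this paper we determine their algorithmic convergence jointly in $n$ and $t$. It turns out to follow a different power law.

### 1.1. Contributions and related work

Our results concern CART stumps with one feature and binary labels, under the nondegeneracy conditions of Assumption 1. All rates are determined up to factors $n^{o(1)}$.

**A sharp threshold.** There is a universal exponent $\theta=4\alpha/3\in(2/3,7/8)$ with the following property (Theorem 1). With probability tending to one, an ensemble of $n^{\theta-\epsilon}$ stumps differs from the infinite ensemble, while an ensemble of $n^{\theta+\epsilon}$ stumps agrees with it at every point.

**The rate of convergence.** Below the threshold, the class-wise error rates fluctuate on the scale $n^{-1/3}t^{-1/(2\alpha)}$. So does the total error rate, if the optimal split is off the Bayes boundary. The reason is that the expected vote crosses $1/2$ like a power $\alpha<1$, at every scale down to the spacing of the data (Theorem 2).

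A weak limit theorem cannot give these results, because the threshold depends on the probabilities of individual split points. It also does not suffice to describe a typical split point, because the majority vote selects one particular point, the median. We handle the first difficulty with a multiscale moment bound. We handle the second with an anti-concentration inequality for bootstrap probabilities, valid at a resolution finer than the effect of changing one label near the split.

**Related work.** Under smoothness of the vote distribution, Cannings and Samworth (2017) and Lopes (2020) bound the algorithmic variance by $O(1/t)$. Hernández-Lobato et al. (2013) informally derive a rate $t^{-1/2}$ for disagreement with the infinite ensemble. These works hold the training set fixed as $t\to\infty$.

Cube-root asymptotics (Kim and Pollard, 1990) for split points are due to Bühlmann and Yu (2002) and Banerjee and McKeague (2007). It is known that bootstrapping a cube-root estimator produces a limit with two Gaussian processes, one from the data and one from resampling (Abrevaya and Huang, 2005; Sen et al., 2010). Our Lemma E.1 is a standard argument of this type.

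The closest probabilistic work is Mallein and Miłoś (2018), who show that a Brownian motion stays above a frozen Brownian wall with an anomalous power-law probability. Their wall is typical for Wiener measure. Here the wall is weighted by the survival probability, which leads to a different exponent.

Three further ideas are borrowed. Log-concavity is used to concentrate a log-density, in the spirit of Bobkov and Madiman (2011). Sperner's theorem is used for anti-concentration, as in Erdős (1945). The resulting inequality plays a role like that of the estimate of Wegner (1981) for random operators.

### 1.2. Background and setup

Let $\mathcal D$ consist of $n$ independent copies of $(X,Y)\in[0,1]\times\{0,1\}$, and put $\eta(x)=\mathbb P(Y=1\mid X=x)$. We take $X$ to be uniform. This is a normalization, since the method below is equivariant under increasing transformations.

**Bagged stumps.** Draw $n$ points from $\mathcal D$ with replacement. Among the splits $\{x\le d\},\{x>d\}$ that minimize the Gini impurity of the resample, take the one with the smallest $d$, and label each leaf by majority. Independent repetitions give classifiers $Q_1,Q_2,\dots$. We write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation given $\mathcal D$.

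**Majority vote.** Throughout, $t$ is odd. Define
$$\vartheta_n(x)=\mathbb E^*Q_1(x),\qquad V_t(x)=1\Big\{\tfrac1t\textstyle\sum_{i\le t}Q_i(x)>\tfrac12\Big\},\qquad V_\infty(x)=1\{\vartheta_n(x)>\tfrac12\}.$$

**Error rate.** The misclassification probabilities of $V_t$ and $V_\infty$ at a new point are $\mathrm{Err}_t$ and $\mathrm{err}_\infty$. Class-wise error rates are defined by also conditioning on the label of the new point.

**Outline.** Section 2 states the results, Section 3 discusses their consequences, and Section 4 concludes. All proofs are in the supplementary material.

## 2. Main results

Define the leaf means and the population criterion by
$$\beta_-(d)=\frac1d\int_0^d\eta,\qquad \beta_+(d)=\frac1{1-d}\int_d^1\eta,\qquad \tau(d)=d\beta_-(d)^2+(1-d)\beta_+(d)^2 .$$
Minimizing the Gini impurity is the same as maximizing $\tau$.

**Assumption 1.** *The function $\eta:[0,1]\to(0,1)$ is $C^1$. The function $\tau$ has a unique maximizer $d_0\in(0,1)$, with $\tau''(d_0)<0$ and $\beta_-(d_0)<1/2<\beta_+(d_0)$.*

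For example, $\eta(x)=0.2+0.7x$ satisfies the assumption, with $d_0=1/2$ and $\eta(d_0)=0.55$.

### 2.1. The exponent

Let $R$ be a three-dimensional Bessel process started at $0$, and let $B$ be an independent Brownian motion. Let $(\mathcal Z_s)$ be the filtration of $Z=(R+B)/\sqrt2$. Define
$$\alpha=1-\frac12\,\mathbb E\Big[\mathbb E\big(1/R(1)\mid\mathcal Z_1\big)^2\Big],\qquad \theta=\frac{4\alpha}3 .$$
Lemma E.3 shows that $1/2<\alpha<21/32$. Hence $2/3<\theta<7/8$ and $16/21<1/(2\alpha)<1$.

To interpret the formula, think of $R$ as the drop in the resampled criterion away from its maximum, and of $Z$ as the corresponding drop for the original data. Then $1-\alpha$ measures how much the data reveal, per logarithmic scale, about the location of the resampled maximum.

### 2.2. Algorithmic convergence

A statement $A_n=n^{o_{\mathbb P}(1)}$ holds uniformly over an index set if $\sup|\log A_n|/\log n\to0$ in probability.

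**Theorem 1.** *Suppose that Assumption 1 holds, and fix $\epsilon\in(0,\theta)$.*

*(i) As $n\to\infty$,*
$$\max_{t\le n^{\theta-\epsilon}}\mathbb P^*(V_t\equiv V_\infty)\to0\quad\text{in probability}.$$
*On the other hand, with probability tending to one,*
$$\mathbb P^*\big(V_t\equiv V_\infty\text{ for all }t\ge n^{\theta+\epsilon}\big)\ \ge\ 1-\exp(-n^{\epsilon/2}).$$

*(ii) If $\eta(d_0)\ne1/2$, then uniformly over $t\le n^{\theta-\epsilon}$, both $\sigma_t$ and $\big(\mathbb E^*(\mathrm{Err}_t-\mathrm{err}_\infty)^2\big)^{1/2}$ equal*
$$n^{-1/3+o_{\mathbb P}(1)}\;t^{-1/(2\alpha)} .$$
*The same holds for each class-wise error rate, with no condition on $\eta(d_0)$.*

The core of the proof is the following description of the expected vote.

**Theorem 2.** *Suppose that Assumption 1 holds. With probability tending to one, $V_\infty(x)=1\{x>\hat d_\infty\}$ for a sample point $\hat d_\infty$. Moreover, uniformly over $x\in[0,1]$,*
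$$\big|\vartheta_n(x)-\tfrac12\big|=n^{o_{\mathbb P}(1)}\min\Big\{1,\ \big(n^{1/3}|x-\hat d_\infty|+n^{-2/3}\big)^{\alpha}\Big\}.$$

**Remarks.** Theorem 2 addresses the question of Bühlmann and Yu at the point that matters for classification. Bagging spreads the jump of the stump over a window of width about $n^{-1/3}$, but it crosses $1/2$ with exponent $\alpha$, where a smooth crossing would have exponent $1$. The smallest margin is $n^{-\theta/2+o_{\mathbb P}(1)}$, and the threshold in Theorem 1 is the ensemble size at which $t^{-1/2}$ falls below it.

## 3. Practical considerations

**Extrapolation.** Lopes (2019) predicts $\sigma_t$ from a smaller ensemble of size $t_0$ by rescaling with $\sqrt{t_0/t}$. In the setting of Theorem 1(ii), for $t_0\le t\le n^{\theta-\epsilon}$,
$$\frac{\sqrt{t_0/t}\;\sigma_{t_0}}{\sigma_t}=n^{o_{\mathbb P}(1)}\,(t/t_0)^{1/(2\alpha)-1/2},$$
and the last exponent exceeds $1/4$. When $t/t_0$ is a power of $n$, the rule is therefore conservative by a power of $n$, even if $\sigma_{t_0}$ is known exactly.

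**The number of trees.** About $n^{2/3}$ sample points compete to be the split. If the bootstrap spread its mass evenly over them, then identifying their median would take about $n^{4/3}$ trees. Under Assumption 1, $n^{7/8}$ trees suffice for large $n$. The $n^{o(1)}$ factors are not quantified, so this is not a numerical prescription for a given dataset.

## 4. Conclusion

Under Assumption 1, one universal constant determines both the rate at which bagged stumps converge and the size at which the ensemble stops changing. We do not know a closed form for this constant. We have also not treated deeper trees, where perturbing the data in one cell moves the splits of its ancestors as well.

# Supplementary Material

## Outline of appendices and notation

Appendix A derives both theorems from Theorem A.1. Appendix B reduces that result to two propositions, which are proved in Appendices C and D. Appendix E contains technical lemmas and does not depend on the other appendices.

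**Notation.** Put $L=\log n$, $m=n^{2/3}$ and $\beta=(\beta_-,\beta_+)=(\beta_-(d_0),\beta_+(d_0))$. Constants $c,C>0$ may depend on $\eta$ and on a fixed parameter $\omega\ge4$. An event is *negligible* if its probability is smaller than every power of $n$. We omit integer rounding where it has no effect.

**The design.** Order the data so that $0=X_0<X_1<\dots<X_n<X_{n+1}=1$. With probability tending to one, for all $j<j'$,
$$|X_j-j/n|\le Ln^{-1/2},\qquad L^{-3}(j'-j)\le1+n(X_{j'}-X_j)\le L^3(j'-j).\tag{1}$$
We condition on an arbitrary sequence of such designs. From now on $\mathbb P$ refers to the labels, which are independent with means $\eta_j=\eta(X_j)$. By Hoeffding's inequality, outside a negligible event,
$$\Big|\sum_{j\in I}(Y_j-\eta_j)\Big|\le L|I|^{1/2}\quad\text{for all index intervals }I.\tag{2}$$

**The criterion.** Let $w_j$ be the number of times point $j$ is drawn. Call the weights *typical* if $\sum_I(w_j-1)$ and $\sum_I(w_j-1)Y_j$ also obey the bound in (2). By Bennett's inequality, atypical weights are negligible.

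With $N_k=\sum_{j\le k}w_j$ and $H_k=\sum_{j\le k}w_jY_j$, the stump maximizes
$$T(k)=\frac{H_k^2}{N_k}+\frac{(H_n-H_k)^2}{n-N_k},$$
where $0/0=0$. Let $b(s)=(b_-,b_+)$ be the leaf means after weight $s$ of point $k$ has moved from the right leaf to the left. Differentiating in $s$ gives
$$T(k)-T(k-1)=\int_0^{w_k}\chi(Y_k,b(s))\,ds,\qquad \chi(y,b)=(b_+-b_-)(b_++b_--2y).\tag{3}$$
In the same way $\tau'(d)=\chi(\eta(d),\beta(d))$, so $\eta_0:=\eta(d_0)=(\beta_-+\beta_+)/2$. Under (2), with typical weights and $k/n$ near $d_0$,
$$b(s)=\beta(k/n)+O(Ln^{-1/2}).\tag{4}$$

**The window.** Let $k_0=\lfloor nd_0\rfloor$ and $\mathcal W=\{k:|k-k_0|\le Lm\}$. Let $K$ be the smallest maximizer of $T$ on $\mathcal W$. Write $\mu$ and $F$ for its law and distribution function under $\mathbb P^*$, and put
$$K_\infty=\min\{k:F(k)\ge1/2\}.$$
The indices to the left and right of $\mathcal W$ form the two *far zones*. Note that $F$ depends on their labels only through the two *far counts*, the numbers of ones in these zones.

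**Regular labels.** Let $\mathcal M=\{k:|k-k_0|\le\omega m\}$. Let $T_-,T_0,T_+$ be the maxima of $T$ over the parts of $\mathcal W$ left of $\mathcal M$, in $\mathcal M$, and right of $\mathcal M$. Put $G=T_+-T_-$ and $C_0=2/(\beta_+-\beta_-)$, and define the event
$$\mathcal V=\big\{|G|<\sqrt m,\ \ T_0<T_--(4C_0+2)\sqrt m\big\}.$$
The labels are *regular* if (2) holds and $\mathbb P^*(\mathcal V)\ge1/L$. By Lemma E.1, this has probability tending to one.

**Standard facts.** We use the following four results.

- **(F1)** If $\gamma$ is standard Gaussian measure on $\mathbb R^N$ and $\mathcal K$ is convex, then $x\mapsto\gamma(\mathcal K-x)$ is log-concave (Prékopa, 1973). A law with a log-concave density relative to $\gamma$ satisfies $\operatorname{var}f\le\mathbb E|\nabla f|^2$ (Brascamp and Lieb, 1976).
- **(F2)** A sum of independent centered variables $\xi_j$ can be coupled to a centered normal variable of the same variance, with mean absolute difference at most $\sum\mathbb E|\xi_j|^3/\sum\mathbb E\xi_j^2$ (Goldstein, 2010).
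- **(F3)** For $N$ independent Bernoulli variables with means in $[c,1-c]$, any antichain in $\{0,1\}^N$ has probability at most $CN^{-1/2}$. To see this, let each variable be a fair coin with probability $2c$, condition on the others, and apply Sperner's theorem.
- **(F4)** The joint law of $r\le n/2$ of the weights has density at most $C$ relative to independent Poisson(1) variables. The total variation distance tends to zero if $r=o(n)$. Indeed, at weights with sum $s$ the density is $\mathbb P(\mathrm{Poi}(n-r)=n-s)/\mathbb P(\mathrm{Poi}(n)=n)$.

## Appendix A. Proof of Theorems 1 and 2

Put $\varphi(\ell)=(\ell/m)^\alpha$.

**Theorem A.1.** *Under Assumption 1, uniformly over $0\le k\le n$,*
$$|F(k)-\tfrac12|=n^{o_{\mathbb P}(1)}\min\{1,\varphi(1+|k-K_\infty|)\}.$$

We work on an event of probability tending to one on which (2) holds and this estimate holds with a deterministic $o(1)$. Call a stump *exceptional* if it differs from $1\{x>X_K\}$. By Lemma E.1(a), this is negligible under $\mathbb P^*$.

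**Proof of Theorem 2.** For $x\in(X_k,X_{k+1}]$ we have $\vartheta_n(x)=F(k)+O(n^{-10})$, and the same holds at $x=0$ with $k=0$. Also,
$$\Gamma:=\min_k|F(k)-\tfrac12|=n^{-\theta/2+o(1)}.$$
Hence $V_\infty(x)=1\{x>X_{K_\infty}\}$. The stated formula follows on using (1) to convert index distances to distances in $[0,1]$. ∎

**Proof of Theorem 1.** *Above the threshold.* We have $V_t\equiv V_\infty$ if a majority of stumps are non-exceptional with $K\le K_\infty$, and a majority are non-exceptional with $K\ge K_\infty$. A single stump has each property with probability at least $(1+\Gamma)/2$. By Hoeffding's inequality, $\mathbb P^*(V_t\not\equiv V_\infty)\le2e^{-t\Gamma^2/2}$. Summing over $t\ge n^{\theta+\epsilon}$ proves the second claim of (i).

*Below the threshold.* Let $t\le n^{\theta-\epsilon}$. Outside a negligible event, $V_t(x)=1\{x>X_{K_t}\}$, where $K_t$ is the median of $t$ draws from $\mu$. Its law is given by
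$$\mathbb P^*(K_t\le k)=\mathbb P\big(\mathrm{Bin}(t,F(k))>t/2\big).$$
Put $\lambda=mt^{-1/(2\alpha)}$, so that $\varphi(\lambda)=t^{-1/2}$ and $\lambda\ge n^{\epsilon/2}$. Fix $\delta\in(0,\epsilon/4)$.

At $k=K_\infty\pm n^{-\delta}\lambda$, Theorem A.1 gives $F(k)=1/2+o(t^{-1/2})$. The binomial law is then within $o(1)$ of $\mathrm{Bin}(t,1/2)$ in total variation. Hence, uniformly in $t$, each of the events
$$K_t-K_\infty>n^{-\delta}\lambda,\qquad K_t-K_\infty\le-n^{-\delta}\lambda\tag{5}$$
has probability $1/2-o(1)$. This proves the first claim of (i).

If $n^\delta\lambda\le m$, then $|F(k)-1/2|\ge n^{\delta/3}t^{-1/2}$ at $k=K_\infty\pm n^\delta\lambda$, and Hoeffding's inequality applies. If $n^\delta\lambda>m$, we use that $K_t$ and $K_\infty$ lie in $\mathcal W$. In both cases, outside a negligible event,
$$|K_t-K_\infty|\le2Ln^\delta\lambda.\tag{6}$$

Finally, when no stump is exceptional,
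$$\mathrm{Err}_t-\mathrm{err}_\infty=\int_{X_{K_\infty}}^{X_{K_t}}(2\eta-1).$$
If $\eta_0\neq1/2$, the integrand has constant sign and is bounded away from zero near $d_0$. By (1), the events (5) give $\sigma_t\ge n^{-\delta-o(1)}\lambda/n$. Likewise, (6) bounds the root mean square, and hence $\sigma_t$, by $n^{\delta+o(1)}\lambda/n$. Since $\delta$ is arbitrary, (ii) follows. For the class-wise errors the integrand is a constant multiple of $\eta$ or $1-\eta$, so no condition on $\eta_0$ is needed. ∎

## Appendix B. A high-level proof of Theorem A.1

The first ingredient bounds the mass of an interval by a function of nearby labels. Put
$$\psi(q)=1+(q-1)\alpha-2(q-1)^2,$$
which lies in $(0,2)$ for $q\in[1/2,3/2]$.

**Proposition B.1.** *Fix $\kappa\in(0,1)$. For $k\in\mathcal M$ and $1\le\ell\le3m$, there is a function $\Pi(k,\ell)$ of the labels in a deterministic set of at most $m$ indices of $\mathcal W$, such that*
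$$\mu[k-\ell,k+\ell]\le\Pi(k,\ell)$$
*for regular labels. For each fixed $q\in[1/2,3/2]$ and all large $n$, uniformly in $k$ and $\ell$,*
$$\mathbb E\,\Pi(k,\ell)^q\le n^\kappa(\ell/m)^{\psi(q)}.$$

The second ingredient says that the remaining labels spread out the value of $F(k)$. Put $\ell_*=\lceil n^{1/3}\rceil$. Let $E(k,h)$ be the event that the labels are regular and
$$|F(k)-\tfrac12|\le h,\qquad F(k)-F(k-\ell_*)\le h+n^{-1/6}.$$

**Proposition B.2.** *Uniformly over $k\in\mathcal M$, $h\ge n^{-1/2}$, sets $\mathcal S\subset\mathcal W$ with $|\mathcal S|\le m$, and the labels in $\mathcal S$,*
$$\mathbb P\big(E(k,h)\mid (Y_j)_{j\in\mathcal S}\big)\le n^{o(1)}h.$$

**Proof of Theorem A.1.** Fix $0<\epsilon<\min\{1/16,(\alpha-1/2)/3\}$, and put $h_\ell=n^{-\epsilon}\varphi(\ell)$. Since $\alpha<21/32$, we have $h_\ell\ge n^{-1/2}$ for $\ell\ge1$. We show that with probability tending to one, for all powers of two $\ell\le m$,
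$$\mu[K_\infty-\ell,K_\infty+\ell]\le n^\epsilon\varphi(\ell),\tag{7}$$
$$|F(k)-\tfrac12|>h_\ell\quad\text{for all }k\in\ell\mathbb Z.\tag{8}$$
The upper bound in the theorem follows from (7). The lower bound follows from (8) and monotonicity, since any $\ell$ consecutive integers include a multiple of $\ell$.

Let $\mathcal C$ be the event that the labels are regular, $F(k_0-\omega m/2)<1/4$, and $F(k_0+\omega m/2)>3/4$. By Lemma E.1, $\liminf_n\mathbb P(\mathcal C)\to1$ as $\omega\to\infty$. So we may fix $\omega$ and work on $\mathcal C$, where every index to which the propositions are applied below lies in $\mathcal M$.

Write $\Pi=\Pi(k,3\ell)$. Apply Proposition B.1 with $\kappa=\epsilon^2/16$ and $q=1\pm\epsilon/4$. Markov's inequality gives
$$\mathbb E\big[\Pi;\ \Pi>n^\epsilon\varphi(\ell)\big]+h_\ell\,\mathbb P(\Pi\ge h_\ell)\ \le\ C(\ell/m)\,n^{-\epsilon^2/16}.\tag{9}$$
There are $O(m/\ell)$ multiples of $\ell$ in $\mathcal M$.

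*Step 1: the scale $\ell_*$.* Take $\ell=\ell_*$, and let $k\in\ell\mathbb Z$ be within $\ell$ of $K_\infty$. Then $E(k,\Pi)$ holds. If the interval $[K_\infty-2\ell_*,K_\infty+2\ell_*]$ has mass above $n^{-1/6}$, then also $\Pi>n^\epsilon\varphi(\ell_*)$, by the choice of $\epsilon$.

For each deterministic $k$, condition on the labels that determine $\Pi$ and apply Proposition B.2 with $h=\Pi$. Summing (9) over $k$ shows that this case has probability $o(1)$. We may therefore work on
$$\mathcal C'=\mathcal C\cap\big\{\mu[K_\infty-2\ell_*,K_\infty+2\ell_*]\le n^{-1/6}\big\}.$$

Suppose that $\mathcal C'$ holds and $|F(k)-1/2|\le h$. If $K_\infty\le k-\ell_*$, then $F(k)-F(k-\ell_*)\le h$. If $k-\ell_*<K_\infty\le k+\ell_*$, this difference is at most $n^{-1/6}$. In both cases $E(k,h)$ holds. If $K_\infty>k+\ell_*$, then $E(k+\ell_*,h)$ holds. Hence
$$\mathbb P\big(\mathcal C',\ |F(k)-\tfrac12|\le h\ \big|\ (Y_j)_{j\in\mathcal S}\big)\le n^{o(1)}h.\tag{10}$$

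*Step 2: the bound (7).* Suppose (7) fails at $\ell$. Then a multiple $k$ of $\ell$ within $\ell$ of $K_\infty$ satisfies $\Pi>n^\epsilon\varphi(\ell)$ and $|F(k)-1/2|\le\Pi$. By (9) and (10), this has probability at most $n^{-\epsilon^2/16+o(1)}$.

*Step 3: the bound (8).* Let $\ell$ be the largest scale at which (8) fails, and suppose it fails at $k$. If $2\ell>m$, there are $O(1)$ choices of $k$, and (10) gives probability at most $n^{-\epsilon+o(1)}$.

Otherwise (8) holds at $2\ell$. Then $k$ is an odd multiple of $\ell$, and
$$F(k-\ell)<\tfrac12-h_{2\ell},\qquad F(k+\ell)>\tfrac12+h_{2\ell}.$$
Thus $\Pi\ge h_\ell$. By (9) and (10), the probability is again at most $n^{-\epsilon^2/16+o(1)}$. A union bound over the $O(L)$ scales completes the proof. ∎

## Appendix C. Proof of Proposition B.1

**Separating the scales.** Put $r=\lceil n^{\kappa/100}\rceil$ and $\ell_i=r^i\max\{\ell,r^{20}\}$. Let $J$ be the number of $i\ge0$ with $\ell_{i+1}\le mr^{-20}$. Then $J$ is bounded in terms of $\kappa$, and
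$$r^J\ge(m/\ell)\,r^{-41}.\tag{11}$$

Let $\varepsilon_j=(\eta_0-Y_j)/\sqrt{\eta_0(1-\eta_0)}$, so that $\chi(Y_j,\beta)=\varsigma\varepsilon_j$ for a constant $\varsigma>0$. For regular labels and typical weights, (2)–(4) show that for $j<j'$ in $\mathcal W$,
$$T(j')-T(j)=\varsigma\sum_{j<a\le j'}w_a\varepsilon_a+O\Big(\frac{L^2(j'-j)}{\sqrt m}\Big),\qquad\Big|\sum_{j<a\le j'}w_a\varepsilon_a\Big|\le L^2\sqrt{j'-j}.$$
Suppose that $|K-k|\le\ell$ and $i<J$. Since $T\le T(K)$ on $\mathcal W$ and $\ell_{i+1}/\sqrt m\le\sqrt{\ell_i}$, it follows that
$$\sum_{k+\ell_i<a\le j}w_a\varepsilon_a\le L^3\sqrt{\ell_i}\qquad\text{for all }j\in(k+\ell_i,k+\ell_{i+1}].\tag{12}$$
The mirror-image statement, with $-\varepsilon_a$ in place of $\varepsilon_a$, holds on $(k-\ell_{i+1},k-\ell_i]$.

Let $p_i^+$ and $p_i^-$ be the probabilities of these two events given the labels, when the weights are independent Poisson(1). The $2J$ events involve disjoint indices. By (F4), we may take
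$$\Pi(k,\ell)=C\prod_{i<J}p_i^+p_i^-+n^{-10},$$
and the factors are independent under $\mathbb P$.

**A single scale.** Cut the range in (12) into $r-1$ blocks of length $\ell_i$. The normalized sum over a block is
$$\ell_i^{-1/2}\sum\varepsilon_a+\ell_i^{-1/2}\sum(w_a-1)\varepsilon_a.$$
Recall that $r^{20}\le\ell_i\le mr^{-20}$. The first term has mean $O(Lr^{-10})$ and variance $1+O(Lr^{-10})$. Given the labels, the second is centered, and its variance differs from $1$ by $O(Lr^{-10})$ in mean absolute value.

Use (F2) to couple the first terms to independent standard normals. Conditionally on the labels and these normals, couple the second terms to further independent standard normals. The expected total error over all blocks is at most $r^{-8}$. Interpolate the two Gaussian walks with independent Brownian bridges, obtaining independent Brownian motions $W$ and $W'$. Then
$$p_i^+\le\mathbb P\big(W+W'<2L^3\text{ on }[0,r-1]\ \big|\ W\big)+\varrho.$$
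Here $\varrho$ is the probability, given the labels and $W$, that the total error exceeds $1$ or some bridge exceeds $L$. Thus $\mathbb E\varrho\le2r^{-8}$, and $\mathbb E\varrho^q\le2r^{-4}$ for $q\ge1/2$.

By Brownian scaling and Lemma E.2 with $S=(r-1)/(2L^6)$, we obtain $\mathbb E(p_i^+)^q\le r^{-\psi(q)/2+o(1)}$. The same holds for $p_i^-$. Multiplying these bounds and using (11) gives
$$\mathbb E\,\Pi(k,\ell)^q\le r^{82}n^{o(1)}(\ell/m)^{\psi(q)}\le n^\kappa(\ell/m)^{\psi(q)}.\qquad∎$$

## Appendix D. Proof of Proposition B.2

We perturb the data in two ways. Labels in $\mathcal M$ move $F(k)$ over a wide range in coarse steps. Far labels, which act through the leaf means, move it over a narrow range in fine steps.

For both values of $y$, we have $\nabla_b\chi(y,\beta)\cdot(1,1)=2(\beta_+-\beta_-)>0$. We can therefore fix positive integers $e_-,e_+$ such that
$$\nabla_b\chi(y,\beta)\cdot v>0\quad\text{for }y=0,1,\qquad\text{where } v=\Big(\frac{e_-}{d_0},\frac{e_+}{1-d_0}\Big).\tag{13}$$

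**Lemma D.1.** *Uniformly over regular labels and $n^{-1/4}\le g\le\sqrt m$,*
$$\mathbb P^*(-g<G<0,\ T_0<T_+)\ge n^{-o(1)}g/\sqrt m .$$

*Proof.* Let $A_0$ be the number of draws in $\mathcal M$ with label $0$. Let $A_-$ and $A_+$ be the numbers of draws with label $1$ in the far zones. Generate the positions of the draws in $\mathcal M$ from initial segments of two independent uniform sequences, one for each label.

Condition on these sequences, on the weights in $\mathcal W\setminus\mathcal M$, and on the total numbers of draws in $\mathcal M$ and in each far zone. Then $A=(A_0,A_-,A_+)$ consists of independent binomials, and it determines $T$ on $\mathcal W$. Consider the shifts
$$A\mapsto A+(i,se_-,se_+),\qquad |i|\le C_0\sqrt m,\quad|s|\le\sqrt n .$$

Call a configuration *central* if the three totals are within a factor of two of their means, and each binomial with $N$ trials is within $\sqrt{NL}$ of its conditional mean. By the formula for ratios of binomial probabilities, shifting a central configuration reduces its conditional probability by a factor of at most $e^{C\sqrt L}=n^{o(1)}$. With probability at least $1/(2L)$, the configuration is central and typical and lies in $\mathcal V$. Fix such a configuration.

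A unit step in $i$ replaces one draw. It changes each $T(k)$ by at most $2$, and it increases $G$ by $2(\beta_+-\beta_-)+o(1)$.

A unit step in $s$ increases every integrand in (3) on $\mathcal W$ by an amount of order $1/n$, by (13). It therefore increases $G$ by at least $cn^{-1/3}$, and it changes each difference $T(k')-T(k)$ by at most $CLn^{-1/3}$.

It follows that $T_--T_0>\sqrt m$ after every shift, so that $G\in(-g,0)$ implies $T_0<T_+$. As $i$ varies with $s=0$, the value of $G$ crosses $[-2\sqrt m,2\sqrt m]$ in bounded steps. For each $i$, varying $s$ moves $G$ by at least $cn^{1/6}$ in both directions.

Hence each subinterval of $(-g,0)$ of length $n^{-1/4}$ is crossed for at least $cn^{1/6}$ values of $i$, and each crossing takes at least $cn^{1/12}/L$ steps. So at least $cg\sqrt n/L$ shifts produce the required event. Summing over all $O(\sqrt{mn})$ shifts gives
$$\frac1{2L}\cdot\frac{cg\sqrt n}{L}\ \le\ n^{o(1)}\sqrt{mn}\ \mathbb P^*(-g<G<0,\ T_0<T_+).\qquad∎$$

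**Lemma D.2.** *Let $F$ come from regular labels, and let $F'$ come from a modification of them. The following hold uniformly over $k\in\mathcal M$.*

*(a) If the far counts are raised by $r(e_-,e_+)$, where $n^{1/6}\le r\le L^2\sqrt n$, then*
$$F'(k)\le F(k)-rn^{-2/3-o(1)}.$$

*(b) If $r$ labels in $\mathcal M$ are changed from $1$ to $0$, where $n^{1/6}\le r\le L^2\sqrt m$, then*
$$F'(k)\le F(k)-rn^{-1/3-o(1)}.$$

*(c) If each far count is changed by at most $2L\sqrt n$, then*
$$F'(k)\ge F(k-\ell_*)-n^{-1/6+o(1)}.$$

*Proof of (a) and (b).* Change $r_1$ labels in $\mathcal M$ from $1$ to $0$, and change $r_2e_\pm$ far labels from $0$ to $1$. For (a), take $(r_1,r_2)=(0,r)$. For (b), take $(r_1,r_2)=(r,C_1r)$ with $C_1$ a large integer. Keep the same weights, and denote the new objects by $T'',K'',F''$.

Outside a negligible event, each set of changed labels has total weight $1+o(1)$ times its size. The leaf means in (3) then change by
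$$(r_2/n)(v+o(1))+O(r_1/n).$$
If $C_1$ is large enough, (13) shows that the integrand increases by at least $cr_2/n$ at unchanged labels. At changed labels it increases by at least $c$. So $T''-T$ is nondecreasing on $\mathcal W$, and it rises across $\mathcal M$ by at least
$$g=\min\{c(r_1+r_2n^{-1/3}),\sqrt m\}.$$

Monotonicity gives $K''\ge K$. On the event in Lemma D.1, $K$ lies left of $\mathcal M$ and $K''$ lies right of it. Therefore $F''(k)\le F(k)-n^{-o(1)}g/\sqrt m$, which proves (a).

For (b), it remains to undo the far changes. They alter the probabilities of drawing a far zero or a far one by $O(r/n)$, and these probabilities are bounded below. Over $n$ draws the relative entropy is $O(r^2/n)$, so Pinsker's inequality gives $|F'(k)-F''(k)|\le Cr/\sqrt n$. This is of smaller order than $rn^{-1/3-o(1)}$.

*Proof of (c).* Realize the new far counts by changing at most $4L\sqrt n$ labels, and start from the same draws. For the new labels only, independently move each draw at an index $j\in\mathcal W$ with $Y_j=0$ to a uniform point of the left far zone, with probability
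$$\rho_j=L^4\big(n^{-1/2}+\ell_*^{-1}1\{k-\ell_*<j\le k\}\big).$$
The resulting draws are still i.i.d. Their joint relative entropy with respect to the bootstrap is at most $C\sum\rho_j^2\le CL^9n^{-1/3}$. So their total variation distance from it is at most $n^{-1/6+o(1)}$. Let $\widetilde T$ and $\widetilde K$ be the resulting criterion and split.

Outside a negligible event, at most $n^{1/6+o(1)}$ draws move, and the leaf means change by $O(L^2n^{-1/2})$. Let $j\le k-\ell_*$ and $j'>k$ lie in $\mathcal W$. Since $\chi(0,\beta)>0$, formula (3) gives
$$(\widetilde T-T)(j')-(\widetilde T-T)(j)\le CL^3n^{-1/2}(j'-j)-c\,\#\{\text{draws moved from }(j,j']\}.$$
The last count is binomial, and by (2) its mean is at least $cL^4(1+n^{-1/2}(j'-j))$. Outside a negligible event, the right side is therefore negative for all such $j,j'$. In that case $K\le k-\ell_*$ implies $\widetilde K\le k$, which proves (c). ∎

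**Proof of Proposition B.2.** Put $\mathcal B=\mathcal M\setminus\mathcal S$, so that $|\mathcal B|\ge m$. Condition on all labels in $\mathcal W\setminus\mathcal B$. Write $F_{y,z}$ for the distribution function when the labels are $y$ on $\mathcal B$ and $z$ on the far zones.

*The coarse step.* Let $\mathcal A$ be the set of $y$ for which some $z$ produces the event $E(k,h)$. Suppose that $y\ge y'$ both lie in $\mathcal A$, with witnesses $z$ and $z'$, and that they differ in $r\ge n^{1/6}$ places. By (2), we have $r\le CL\sqrt m$, and the far counts of $z$ and $z'$ differ by at most $2L\sqrt n$. Apply Lemma D.2(c) to $(y',z')$ and Lemma D.2(b) to $(y,z)$. This gives
$$\tfrac12-2h-n^{-1/6+o(1)}\ \le\ F_{y',z}(k)\ \le\ \tfrac12+h-rn^{-1/3-o(1)}.$$
Hence every chain in $\mathcal A$ has length at most $n^{1/3+o(1)}(h+n^{-1/6})$, and $\mathcal A$ is a union of that many antichains. By (F3),
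$$\mathbb P(y\in\mathcal A)\le n^{o(1)}(h+n^{-1/6}).\tag{14}$$

*The fine step.* Now fix $y$. By (2), the pairs of far counts compatible with $E(k,h)$ lie in a square of side $2L\sqrt n$. The square is covered by $O(L\sqrt n)$ arithmetic progressions with step $(e_-,e_+)$. By Lemma D.2(a), and since $h\ge n^{-1/2}$, each progression contains at most $n^{2/3+o(1)}h$ compatible pairs. By (F3), each pair has probability at most $C/n$. Therefore
$$\mathbb P(E(k,h)\mid y)\le n^{o(1)}\min\{1,n^{1/6}h\}.\tag{15}$$
The product of (14) and (15) is at most $n^{o(1)}h$. ∎

## Appendix E. Technical lemmas

**Lemma E.1.** *Suppose that Assumption 1 holds.*

*(a) For large $n$, if (2) holds and the weights are typical, then the stump is $1\{x>X_K\}$.*

*(b) The variable $(K-k_0)/m$ is tight under the joint law of labels and weights. For each fixed $\omega$, the labels are regular with probability tending to one.*

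*Proof.* (a) We have $T(k)/n-\tau(k/n)\to0$ uniformly, so every maximizer is $k_0+o(n)$. Let $\ell=|k-k_0|\le cn$, and put $\chi_j=\chi(Y_j,\beta(j/n))$. By (3) and (4),
$$T(k)-T(k_0)=\pm\sum_j\Big[\tau'(j/n)+(\chi_j-\mathbb E\chi_j)+(w_j-1)\chi_j\Big]+O(\ell L^2n^{-1/2}).\tag{16}$$
The sum runs between $k_0$ and $k$, and the sign is that of $k-k_0$. Up to the error term, the first summands contribute at most $-c\ell^2/n$. The others contribute $O(L\sqrt\ell)$, by summation by parts. So (16) is negative for $\ell>Lm$, and every maximizer lies in $\mathcal W$. By (4), the leaves are labeled $0$ and $1$.

(b) Put $\Psi_n(u)=m^{-1/2}\big(T(k_0+\lfloor mu\rfloor)-T(k_0)\big)$ for $|u|\le L$. The error in (16) contributes $o(1)$ to $\Psi_n$. By (F4), the weights in the sum may be treated as independent Poisson variables.

On compact sets, the first part of the sum converges to $\tau''(d_0)u^2/2$. By Donsker's theorem, the second converges weakly to $\varsigma W$, where $W$ is a two-sided Brownian motion and $\varsigma=2(\beta_+-\beta_-)\sqrt{\eta_0(1-\eta_0)}$. Conditionally on any labels satisfying (2), the third converges weakly to $\varsigma W'$, with $W'$ another two-sided Brownian motion.

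Kolmogorov's inequality on dyadic shells shows that $\sup_{|u|\ge a}\Psi_n(u)<-a$ with probability at least $1-Ca^{-3}-o(1)$ for large $a$. This proves tightness. It also shows that the conditional law of the normalized maxima $(T_-,T_0,T_+)$ converges in distribution to the conditional law, given $W$, of the corresponding maxima of
$$\varsigma(W+W')(u)+\tau''(d_0)u^2/2.$$

The limiting version of $\mathcal V$ is open. For almost every pair of paths, it can be achieved by adding to $W'$ rational multiples of two fixed smooth bumps, one on each side of $[-\omega,\omega]$. By countability and the Cameron–Martin theorem, it has positive conditional probability for almost every $W$. Hence $\mathbb P^*(\mathcal V)$ is bounded away from zero in probability. ∎

For the next lemma, fix a horizon $S$. Given $x>0$ and a continuous path $z$ starting at $0$, put $\xi=x+(z+W')/\sqrt2$, where $W'$ is a Brownian motion. Define
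$$p(x,z)=\mathbb P(\xi>0\text{ on }[0,S]),\qquad \tilde p(x,z)=\mathbb E\big[\xi(S);\ \xi>0\text{ on }[0,S]\big].$$
Both functions are positive and nondecreasing in $x$.

**Lemma E.2.** *Let $W$ be a Brownian motion and fix $q\in[1/2,3/2]$. As $S\to\infty$,*
$$\mathbb E\,p(1,W)^q\le S^{-\psi(q)/2+o(1)}.$$

*Proof. Step 1: a wall biased by survival.* Let $R$, $B$ and $Z$ be as in Section 2.1, and put $z(s)=Z(1+s)-Z(1)$. A three-dimensional Bessel process from $x$ is a Brownian motion $\xi$ from $x$, weighted by $\xi(S)1\{\xi>0\text{ on }[0,S]\}/x$. So, given $(R,B)$ up to time $1$ with $R(1)=x$, the pair $(z,R(1+\cdot))$ has the law of $(W,\xi)$ under this weight. In particular, $z$ has density $\tilde p(x,z)/x$ relative to Wiener measure.

In this step, evaluate $p$ and $\tilde p$ at $(R(1),z)$. The description above gives
$$p/\tilde p=\mathbb E[1/R(1+S)\mid R(1),z],\qquad \tilde p/p\le\mathbb E[R(1+S)\mid R(1),z],\tag{17}$$
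where the inequality is Jensen's. Hence $\log(p/\tilde p)=-\frac12\log S+O_{\mathbb P}(1)$.

Let $\pi$ be the law of $R(1)$ given $\mathcal Z_1$. The density of $z$ given $\mathcal Z_1$ is
$$D=\int x^{-1}\tilde p(x,z)\,\pi(dx).$$
We have $\mathbb E[DR(1)/\tilde p]=1$. By monotonicity, we also have $D\ge\tilde p\int_{[R(1),\infty)}x^{-1}\pi(dx)$, and this integral is almost surely positive and does not depend on $S$. Hence $\log\tilde p=\log D+O_{\mathbb P}(1)$.

The process $Z$ is a Brownian motion with drift $1/(\sqrt2R)$. Put $a(s)=\mathbb E[1/(\sqrt2R(s))\mid\mathcal Z_s]$, so that the innovation $I=Z-\int_0^\cdot a$ is a Brownian motion for $(\mathcal Z_s)$. The likelihood-ratio formula of Kailath (1969) gives
$$\log D=\int_1^{1+S}a\,dI+\frac12\int_1^{1+S}a(s)^2\,ds.$$
(The positive density process is a stochastic exponential by martingale representation, and Girsanov's theorem identifies its integrand as $a$.)

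Brownian scaling acts ergodically on $(R,B)$. So $v\mapsto e^va(e^v)^2$ is stationary and ergodic, with mean $1-\alpha$. The stochastic integral has variance $O(\log S)$. The ergodic theorem now gives $\log D/\log S\to(1-\alpha)/2$, and therefore
$$-\log p/\log S\to\alpha/2\quad\text{in probability}.\tag{18}$$
Since $\mathbb P(1\le R(1)\le2)>0$, there are deterministic $x=x_S\in[1,2]$ such that (18) holds conditionally on $R(1)=x$. Fix this choice from now on.

*Step 2: concentration.* Put $p=p(x,W)$, $U=-\log p$ and $\Lambda(q)=\log\mathbb Ep^q$. Let $\mathbb P_q$ be Wiener measure weighted by $p^q$ and normalized. Then $u(q):=-\Lambda'(q)=\mathbb E_qU$ and $\Lambda''(q)=\operatorname{var}_qU$. We claim that
$$\Lambda''(q)\le2u(q)\qquad\text{for }q>0.\tag{19}$$

First impose positivity of $\xi$ only on a finite grid. As a function of the standardized increments $y$ of $W$, we then have $p(y)=\mathbb P(y+N\in\mathcal K)$, with $N$ standard Gaussian and $\mathcal K$ convex. By (F1), $\operatorname{var}_qU\le\mathbb E_q|\nabla U|^2$.

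The vector $\nu=-\nabla U$ equals $\mathbb E[N\mid y+N\in\mathcal K]$. Jensen's inequality gives
$$e^{|\nu|^2}\le\mathbb E[e^{\nu\cdot N}\mid y+N\in\mathcal K]\le e^{|\nu|^2/2}/p.$$
So $|\nabla U|^2\le2U$, which proves (19) on the grid. It passes to the limit as the grid is refined, because $p^q|\log p|^j$ is bounded for $j=0,1,2$.

*Step 3: conclusion.* The conditional law of $z$ in (18) has density $\tilde p\,\mathbb Ep/(xp)$ relative to $\mathbb P_1$. By the reflection principle, $\mathbb Ep\asymp S^{-1/2}$. Together with (17), this shows that the density has bounded second moment under $\mathbb P_1$. So (19) and the Cauchy–Schwarz inequality give $U=u(1)+O_{\mathbb P}(\sqrt{u(1)})$ under that law. Comparing with (18), we find
$$u(1)=(\alpha/2+o(1))\log S.$$

By (19), $0\le-u'\le2u$, and so $\Lambda''\le2e\,u(1)$ on $[1/2,3/2]$. Taylor's formula gives
$$\Lambda(q)\le-\tfrac12\big[1+(q-1)\alpha-e\alpha(q-1)^2+o(1)\big]\log S.$$
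Finally, $p(1,W)\le p(x,W)$, and $e\alpha<2$ by Lemma E.3. ∎

**Lemma E.3.** *The exponent satisfies $1/2<\alpha<21/32$.*

*Proof.* The variable $R(1)$ is the norm of a standard Gaussian vector in $\mathbb R^3$. Hence
$$\mathbb ER(1)^{-2}=1,\qquad\mathbb ER(1)^{-1}=\sqrt{2/\pi},\qquad\mathbb ER(1)=2\sqrt{2/\pi},\qquad\mathbb ER(1)^2=3.$$

Apply the weighted description of the Bessel process, given at the start of the preceding proof, on the interval $[1/2,1]$. It shows that $R(1)$ has an absolutely continuous law given $\mathcal Z_1$. So Jensen's inequality $\mathbb E[\mathbb E(1/R(1)\mid\mathcal Z_1)^2]\le1$ is strict, and $\alpha>1/2$.

For the other direction, project $1/R(1)$ onto the span of $1$ and $R(1)+B(1)$, both of which are $\mathcal Z_1$-measurable. This gives
$$\mathbb E\big[\mathbb E(1/R(1)\mid\mathcal Z_1)^2\big]\ \ge\ \frac2\pi+\frac{(1-4/\pi)^2}{4-8/\pi}=0.6879\ldots>\frac{11}{16},$$
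and hence $\alpha<21/32$. ∎
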